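# Ambient Extrapolation: Sampling Clean Distributions with Denoisers Trained on Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion learns a denoiser for masked images, but sampling requires the denoiser for the whole image. Daras et al. left open whether the second can be computed efficiently from the first. We give a polynomial-time algorithm for distributions without a phase transition in the sense of Lee and Yang, and we show that no algorithm exists in general. The algorithm masks its input at several rates, averages the network's outputs, and extrapolates to zero corruption. It is accurate in total variation for any fixed fraction of missing pixels, and the network only needs a small excess training loss. For quantized images, the method extends to every pixelwise corruption that keeps the distribution identifiable, including masks combined with noise. For Ising models with hidden spins, maximum degree $\Delta$ and interaction strength $\beta$, the result is sharp. Clean sampling takes polynomial time if $(\Delta-1)\tanh\beta<1$. It is impossible, even with an exponentially accurate network, if $(\Delta-1)\tanh\beta>1$.

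## 1 Introduction

Diffusion models reduce sampling to regression. A denoiser with small training error yields accurate samples in polynomial time [1]. In many scientific applications, however, every training example is incomplete. Ambient Diffusion [2] addresses the regression half of this problem. By hiding additional pixels during training, it learns the conditional mean of the clean image given a noisy, *masked* image.

The sampling half has remained open. The score is determined by the conditional mean given *all* the noisy pixels, and the network has essentially never seen such an input. The fixed mask sampler of [2] substitutes the masked estimate, so it replaces the hidden pixels by averages. Lemma A.3 of [2] shows that the exact masked denoisers determine the distribution. It gives no algorithm and does not allow for training error.

**Prior work in generative modeling from corrupted data.** AmbientGAN [3] matches the law of the measurements, and its guarantees assume an ideal discriminator. Consistency training [4] reaches noise levels below that of the data in the case of additive Gaussian noise. Park et al. [5] average partial scores over random masks. Their theorem compares this average with its own expectation, which in general is not the clean score. Expectation-maximization and related methods [6, 7, 8] retrain a model repeatedly. The rates of convergence to the clean law in [7, 8] assume a reverse data-processing inequality, and they measure the network's error under laws that involve the unknown clean distribution. Efficient algorithms are known for particular problems, such as learning Ising models without hidden spins [9] and finding the heavy atoms of a distribution [10].

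**Prior work on extrapolation and phase transitions.** Adding corruption and extrapolating backwards is the SIMEX method of Cook and Stefanski [11]. Moitra and Saks [10] used complex analysis to invert erasures for a linear functional of the distribution. Our change of variables follows Barvinok's interpolation method [12], and our zero-freeness condition is a form of the complete analyticity of Dobrushin and Shlosman [13]. Our lower bound combines soft covering [14] with the phase gadgets of Sly [15, 16]. Random codebooks also underlie the diffusion lower bounds of Xun and Price [17]. Risteski and Vuong [18] found a different, computational, phase transition for learning to sample from Ising models with clean data.

**Our contributions.** To our knowledge, we give the first polynomial-time reduction from clean sampling to the Ambient Diffusion regression problem that applies when individual images cannot be restored.

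- We compute the clean denoiser from polynomially many network evaluations, all on masks of the kind seen in training (Theorem 4.2). The main step is a dimension-free bound on averages over masks whose density is a *complex* number.
- We sample quantized images in total variation. The distribution may have arbitrarily many modes, provided that it is close to zero-free *after a small random set of pixels is revealed* (Theorem 4.6).
- We extend the method to all identifiable pixelwise corruptions (Theorem 4.7). This covers measurement noise, which [2] lists as a second limitation.
- For Ising models with hidden spins, we show that the reduction is possible below the tree uniqueness threshold and impossible above it (Theorem 4.8). We also show that the training accuracy we require has the right dependence on the corruption level (Proposition 4.9).

## 2 Background

An image is $x=(x_1,\dots,x_n)\sim P$, with pixels $x_j\in\mathbb R^q$. We call it *quantized* if each pixel takes one of $q$ values, encoded as the standard basis vectors. In that case the conditional mean of a pixel is its conditional law. We write $S\sim\mathrm{Ber}(a)$ for a set that contains each pixel independently with probability $a$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or measure, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

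Each training example reveals a $\mathrm{Ber}(\alpha)$ set of pixels, where $0<\alpha<1$. For $\sigma\ge0$, let $y=x+\sigma\eta$ with $\eta$ standard Gaussian, and define
$$m(S,y)=\mathbb E[x\mid y_S].$$
By Tweedie's formula, knowing the score at a level $\sigma>0$ is equivalent to knowing $m([n],y)$.

Let $A$ be the diagonal matrix of the observed mask. Ambient Diffusion erases each observed pixel with probability $\delta$ to obtain a mask $\tilde A$, and minimizes
$$J(h)=\tfrac12\,\mathbb E\|A(h(\tilde A,\tilde Ay)-x)\|^2 .$$
The proof of Theorem 4.1 in [2] gives, for any joint law of the masks that is independent of $(x,\eta)$,
$$J(h)-J(m)=\tfrac12\,\mathbb E\big[(h-m)^\top\,\mathbb E[A^\top A\mid\tilde A]\,(h-m)\big].\tag{2.1}$$

## 3 Method

We consider two questions.

1. Given a network $h$ with small excess loss, can we compute $m([n],y)$ and sample from $P$ in polynomial time?
2. For which distributions is this impossible?

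### 3.1 Training

We keep the loss $J$ and randomize $\delta$. Put $b=\alpha/2$, draw $a$ uniformly from $[0,b]$, and set $\delta=1-a/\alpha$. The network then sees a mask $S\sim\mathrm{Ber}(a)$. Its error at level $\sigma$ is
$$\mathcal E_\sigma=\mathbb E_{a,S,y}\|h(S,y_S)-m(S,y)\|^2.$$
A pixel outside $S$ was observed with probability $(\alpha-a)/(1-a)\ge\alpha/2$. By (2.1), $\mathcal E_\sigma$ is at most $4/\alpha$ times the excess loss. We assume nothing else about $h$.

### 3.2 Sampling

For a fixed $y$, consider the polynomial
$$g(u)=\mathbb E_{S\sim\mathrm{Ber}(u)}\,m(S,y).$$
The network estimates $g$ on $[0,b]$, and we want $g(1)$. Exact extrapolation of a polynomial of degree $n$ amplifies errors exponentially in $n$. We instead use logarithmically many nodes, after a change of variables.

**The extrapolation rule.** The rule has a width $s\in(0,1]$, a range $\ell\in(0,1]$ and an order $k$. Set
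$$\kappa=1-e^{-2/s},\qquad \varphi(\zeta)=-\tfrac s2\log(1-\kappa\zeta),\qquad R=\frac{1-e^{-1-2/s}}{\kappa},\qquad \tau=\min\Big\{\ell,\frac{R-1}2\Big\}.$$
Draw $U$ uniformly from $[0,1]$ and let $\zeta_l=(l+U)\tau/k$ for $0\le l<k$. Draw $j$ uniformly from $\{0,\dots,k-1\}$ and return
$$u=\varphi(\zeta_j),\qquad w=k\prod_{l\ne j}\frac{1-\zeta_l}{\zeta_j-\zeta_l}.\tag{3.1}$$
The proofs specify $s$ and $k$.

**Extrapolated denoising.** Draw $N$ independent pairs $(u_l,w_l)$ with range $b$, and masks $S_l\sim\mathrm{Ber}(u_l)$. Return
$$\hat m(y)=\frac1N\sum_{l=1}^N w_l\,h(S_l,y_{S_l}).\tag{3.2}$$

**Diffusion sampling.** We use the parametrization of [19]. Divide $[0,T]$, where $T=\sigma_0^{-2}$, into steps of length $d$, and start from $\theta=0$. At grid time $t$, update
$$\theta\leftarrow\theta+d\,\hat m(\theta/t)+\mathcal N(0,dI),$$
using noise level $t^{-1/2}$ and taking $\hat m=0$ at $t=0$. Output $\theta/T$.

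**Pixel sampling.** For quantized images we can work directly at $\sigma=0$. Give the pixels independent uniform times $t_i\in[0,1]$, and generate them in that order. Let $E_i=\{j:t_j<t_i\}$ and $S_0=\{j:t_j<b/2\}$. Estimate the law of pixel $i$ as follows.

- If $t_i\le b$, use $h_i(E_i,x_{E_i})$.
- Otherwise, average $N$ independent copies of $w\,h_i(S,x_S)$. Here $(u,w)$ has range $b/2$, and $S$ consists of $S_0$ and a $\mathrm{Ber}(u)$ subset of $E_i\setminus S_0$.

Project the estimate onto the probability simplex and draw $x_i$ from it.

### 3.3 Other corruptions

Suppose that each quantized pixel $x_j$ is observed as $o_j$, independently, through a known channel. Call the channel *identifiable* if its $q$ output laws are linearly independent. Without this property, even the law of one pixel cannot in general be recovered. Gaussian noise on distinct intensity levels is identifiable, with or without masking.

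Linear independence gives a bounded function $\psi$ with $\mathbb E[\psi(o_j)\mid x_j]=x_j$. After adjusting its last coordinate, we may assume that its coordinates sum to one. Choose $b'\in(0,1]$ so that $a\psi+(1-a)\mathbf 1/q\ge0$ for all $a\le b'$, and draw a symbol $v_j$ from $a\psi(o_j)+(1-a)\mathbf 1/q$. Then
$$v_j\mid x_j\ \sim\ a\,x_j+(1-a)\mathbf 1/q.\tag{3.3}$$

To train, draw $a\in[0,b']$, the pixel times, and a pixel $i$ uniformly. Regress $\psi(o_i)$ on $(a,i,E_i,v_{E_i})$ under squared loss. As in Noise2Self [20], the noise in the target is independent of the input given $x$, so the minimizer is the law of $x_i$ given $v_{E_i}$.

To sample, generate the pixels in time order. For pixel $i$, average $N$ copies of $w\,h(u,i,E_i,v_{E_i})$, where $(u,w)$ has range $b'$ and $v$ is drawn from (3.3) with $a=u$. Project and draw as before.

## 4 Theory

We first state the condition under which extrapolation works, then give examples, and then turn to lower bounds. The proofs are in the Appendix. Throughout, $r\in(0,1]$ and $\varepsilon\in(0,1/2]$, and $\Omega_r\subset\mathbb C$ is the open $r$-neighborhood of $[0,1]$.

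**Definition 4.1.** $P$ is *$(r,M,\xi)$-analytic at level $\sigma$* if there are holomorphic maps $G_y:\Omega_r^n\to\mathbb C^{nq}$ with $\mathbb E\sup_z\|G_y(z)\|^2\le M^2$ and
$$\mathbb E_{y,\,S\sim\mathrm{Ber}(a)}\|G_y(\mathbf 1_S)-m(S,y)\|^2\le\xi\qquad\text{for all }a\in[0,1].$$

The algorithm does not need to know $G_y$.

**Theorem 4.2 (Clean denoiser).** *For every $r$ there is a constant $C$ with the following property. Let $M\ge1$ and $\Lambda=(M/\varepsilon)^{C\log(2/\alpha)}$. If $P$ is $(r,M,\xi)$-analytic at level $\sigma$ and $\xi,\mathcal E_\sigma\le1/\Lambda$, then (3.2) with $N=\lceil\Lambda\rceil$ satisfies*
$$\mathbb E\big\|\hat m(y)-\mathbb E[x\mid y]\big\|^2\le\varepsilon^2.$$

**Corollary 4.3.** *Let $\sigma_0\in(0,1]$ and $\mathbb E\|x\|^2\le M^2$. Suppose that the hypotheses of Theorem 4.2 hold at every level $\sigma\ge\sigma_0$, with $\varepsilon\sigma_0$ in place of $\varepsilon$. Then the diffusion sampler with $\lceil M^2/(\varepsilon\sigma_0)^2\rceil$ steps is within total variation $\varepsilon$ of $P*\mathcal N(0,\sigma_0^2I)$.*

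Our main source of examples is the absence of complex zeros of the partition function, which is the Lee–Yang criterion for the absence of a phase transition.

**Definition 4.4.** $P$ is *$r$-zero-free* if it has a bounded density $F$ with respect to some product probability measure $\bigotimes_j\rho_j$, and
$$Z(\pi)=\int F\,d\pi_1\cdots d\pi_n\ne0$$
whenever each complex measure $\pi_j$ is at $\ell_1$-distance less than $r$ from a probability measure.

Conditioning on pixels replaces some of the $\rho_j$ by point masses, so it preserves this property.

**Proposition 4.5 (Examples).**

1. *If $P$ is $r$-zero-free and $\|x_j\|\le1$ for all $j$, then $P$ is $(r/4,\,3\sqrt{nq}/r,\,0)$-analytic at every level.*
2. *Let $P\propto\exp(\sum_{B\subseteq[n]}H_B(x_B))\bigotimes_j\rho_j$, with arbitrary $\rho_j$. If $\sum_{B\ni j}17^{|B|}(e^{\|H_B\|_\infty}-1)\le\log2$ for all $j$, then $P$ is $\frac12$-zero-free.*
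3. *Every $\mathcal N(0,\Sigma)$ is analytic at level $\sigma>0$, with $r=\min\{1,\sigma^2/(2\|\Sigma\|_{\rm op})\}$, $M=4\sigma^{-2}\|\Sigma\|_{\rm op}(\mathbb E\|y\|^2)^{1/2}$ and $\xi=0$.*

Images have global structure, so it is more natural to ask for zero-freeness only once part of the image is known.

**Theorem 4.6 (Clean samples).** *For every $r$ there is a constant $C$ with the following property. Let $P$ be quantized and $S_0\sim\mathrm{Ber}(\alpha/4)$. Suppose that there are $r$-zero-free distributions $Q=Q_{S_0,x_{S_0}}$ with*
$$\mathbb E\,\mathrm{TV}\big(P(\cdot\mid x_{S_0}),Q\big)\le\xi .$$
*Let $\Lambda=(nq/\varepsilon)^{C\log(2/\alpha)}$. If $\xi,\mathcal E_0\le1/\Lambda$, then the pixel sampler with $N=\lceil\Lambda\rceil$ is within total variation $\varepsilon$ of $P$.*

For example, let $P$ be a mixture of any number of $r$-zero-free components, and suppose that the component can be guessed from $x_{S_0}$ with error probability $\xi$. The hypothesis holds with $Q$ equal to the guessed component, conditioned on $x_{S_0}$. Each component may keep entropy $\Omega(n)$ after masking, so the training images need not be restorable.

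**Theorem 4.7 (General pixelwise corruption).** *For every $r$ and every identifiable channel there is a constant $C$ with the following property. Let $P$ be quantized and $r$-zero-free with uniform $\rho_j$, and let $\Lambda=(n/\varepsilon)^C$. If the excess loss in Section 3.3 is at most $1/\Lambda$, then the sampler of that section with $N=\lceil\Lambda\rceil$ is within total variation $\varepsilon$ of $P$.*

We now show that the phase transition is an obstacle for every method. Consider Ising models on graphs of maximum degree $\Delta\ge3$, with couplings and fields in $[-\beta,\beta]$. Let $\mathcal I_n(\Delta,\beta)$ be the set of their marginals on $n$ spins, which are the pixels. The remaining spins are hidden. A *sampler* is any procedure, with unlimited time, whose only access to $P$ is through the network.

**Theorem 4.8 (Sharp threshold).** *Fix $\Delta$, $\beta$ and $\alpha$.*

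1. *If $(\Delta-1)\tanh\beta<1$, then every $P\in\mathcal I_n(\Delta,\beta)$ is $r$-zero-free with uniform $\rho_j$, where $r=r(\Delta,\beta)$. All the guarantees above therefore apply, whatever the graph and the number of hidden spins.*
2. *If $(\Delta-1)\tanh\beta>1$, there is $c>0$ such that the following holds for large $n$ and all $\gamma\in[e^{-cn},1/10]$. For every sampler, there are $P\in\mathcal I_n(\Delta,\beta)$ with $\mathrm{poly}(n/\gamma)$ hidden spins and a network with $\sup_\sigma\mathcal E_\sigma\le16n\gamma/\alpha$ on which it fails. Under every coupling, its output differs from a sample of $P$ in at least $cn$ pixels with probability at least $1-5\gamma$.*

In particular, the question of [2] has a negative answer for general distributions once any inverse-polynomial training error is allowed. With clean data, inverse-polynomial error suffices for every quantized distribution, by sampling one pixel at a time.

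Finally, the logarithmic factor in our exponents is necessary.

**Proposition 4.9.** *For $2\le k\le n$, there are two $\frac12$-zero-free distributions at total variation distance $3^{-k}$, and one network that has $\sup_\sigma\mathcal E_\sigma\le2\alpha^{k-1}$ for both.*

Thus, for small $\alpha$ and $\varepsilon\ge3^{-n}$, a guarantee of accuracy $\varepsilon$ requires training error $\varepsilon^{\Omega(\log(1/\alpha))}$.

**Limitations.** Our bound on $C$ is doubly exponential in $1/r$, and we have not tested the method experimentally. The network must be trained with a random $\delta$, whereas the experiments of [2] fix it. We do not treat dense Gaussian measurements. We also do not know whether a Lipschitz bound on the score can replace analyticity. Zero-freeness is sufficient in general and sharp for the family in Theorem 4.8, but we do not claim that it is necessary in every family. At exponentially small training error, our hard instances have exponentially many hidden spins.

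## A Proofs

### A.1 Complex mask densities

For non-real $u$, the weights of $\mathrm{Ber}(u)$ have total absolute value $(|u|+|1-u|)^n$. The first lemma removes this exponential factor.

**Lemma A.1.** *Let $K$ be a convex subset of a finite-dimensional complex $\ell_1$ space, with diameter at most $3$, and let $K_r$ be its open $r$-neighborhood. Let $f$ be a vector-valued holomorphic function on $K_r^n$ with $\|f\|\le M$. Let $\mu_1,\dots,\mu_n$ be finitely supported complex measures on $K$ of total mass one. If each is within $\ell_1$-distance $e^{-6/r}$ of a finitely supported probability measure on $K$, then*
$$\Big\|\int f\,d\mu_1\cdots d\mu_n\Big\|\le M.$$

*Proof.* It suffices to treat $n=1$, because integrating out one variable then leaves a holomorphic function with the same bound. Fix a unit vector $v$ and put $H=M-v^*f$, so that $\operatorname{Re}H\ge0$. We must show that $\operatorname{Re}\int H\,d\mu\ge0$.

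For $p,p'\in K$, the function $\Psi(z)=H(p+z(p'-p))$ is holomorphic with nonnegative real part on the disc of radius $r/3$ around each $z\in[0,1]$. Carathéodory's inequality gives $|\Psi'(z)|\le(6/r)\operatorname{Re}\Psi(z)$ on $[0,1]$. Hence $\operatorname{Re}\Psi(z)\le e^{6z/r}\operatorname{Re}\Psi(0)$, and integrating the derivative gives
$$|H(p')-H(p)|\le e^{6/r}\operatorname{Re}H(p).$$
Let $\mu^\circ$ be the nearby probability measure, and let $p$ minimize $\operatorname{Re}H$ on its support. Since $\mu-\mu^\circ$ has mass zero,
$$\operatorname{Re}\int H\,d\mu=\operatorname{Re}\int H\,d\mu^\circ+\operatorname{Re}\int(H-H(p))\,d(\mu-\mu^\circ)\ \ge\ \operatorname{Re}H(p)-\operatorname{Re}H(p)=0.\qquad\square$$

Taking $K=[0,1]$ and $\mu_j=(1-u)\delta_0+u\delta_1$, we obtain the following. If $f$ is holomorphic on $\Omega_r^n$ with $\|f\|\le M$, then
$$\big\|\mathbb E_{S\sim\mathrm{Ber}(u)}f(\mathbf 1_S)\big\|\le M\qquad\text{for }u\in\Omega_s,\quad s=\tfrac12e^{-6/r},\tag{A.1}$$
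where the expectation is read as a polynomial in $u$.

**Lemma A.2.** *For every $s$ there is $C_s$ such that, for all $\ell\in(0,1]$ and $\gamma\in(0,1/2]$, the rule (3.1) with a suitable $k\le C_s\log(1/\gamma)$ has the following properties.*

1. *$u\in[0,\ell]$, and $u$ has density at most $C_s/\ell$.*
2. *$|w|\le W:=\gamma^{-C_s\log(2/\ell)}$.*
3. *$\|\mathbb E[w\,g(u)]-g(1)\|\le\gamma\sup_{\Omega_s}\|g\|$ for every holomorphic $g$ on $\Omega_s$.*

*Proof.* The function $\varphi$ is convex on $[0,1]$ and fixes both endpoints, so $0\le\varphi(\zeta)\le\zeta$ there. Also $\varphi'\ge s\kappa/2$, and $\zeta_j$ is uniform on $[0,\tau]$. This proves the first claim.

For $|\zeta|\le R$, the number $1-\kappa\zeta$ has positive real part and modulus in $[e^{-1-2/s},2]$. Therefore $\operatorname{Re}\varphi\in[-s/2,1+s/2]$ and $|\operatorname{Im}\varphi|\le\pi s/4$, which puts $\varphi(\zeta)$ in $\Omega_s$.

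Given $U$, the mean of $w\,g(u)$ is the value at $1$ of the Lagrange interpolant of $g\circ\varphi$ at the nodes $\zeta_l$. By Hermite's formula, its error is
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{g(\varphi(\zeta))}{\zeta-1}\prod_l\frac{1-\zeta_l}{\zeta-\zeta_l}\,d\zeta .$$
Since $|1-\zeta_l|\le1$ and $|\zeta-\zeta_l|\ge(R+1)/2$, this has norm at most $\frac R{R-1}\big(\frac2{R+1}\big)^k\sup\|g\|$. The third claim follows with $k=O_s(\log(1/\gamma))$. The second follows from
$$|w|\le\frac{k\,(k/\tau)^{k-1}}{j!\,(k-1-j)!}\le\frac{k\,(2k/\tau)^{k-1}}{(k-1)!}\le k\,(2e/\tau)^k.\qquad\square$$

### A.2 Recovering the denoiser

*Proof of Theorem 4.2.* Take $s$ from (A.1), $\ell=b$ and $\gamma=\varepsilon/(4M)$. In (3.2), write $h=G_y+(m-G_y)+(h-m)$. We bound each contribution in $L^2$.

By (A.1) and Lemma A.2, the mean of $w\,G_y(\mathbf 1_S)$ given $y$ is within $\gamma\sup\|G_y\|$ of $G_y(\mathbf 1)$. The empirical average deviates from this mean by at most $WM/\sqrt N$. The terms $m-G_y$ contribute at most $W\sqrt\xi$, and replacing $G_y(\mathbf 1)$ by $m([n],y)$ costs $\sqrt\xi$. The law of $(u,S,y)$ is at most $C_s$ times the training law, so the terms $h-m$ contribute at most $W\sqrt{C_s\mathcal E_\sigma}$. In total,
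$$\big(\mathbb E\|\hat m(y)-m([n],y)\|^2\big)^{1/2}\le\gamma M+\frac{WM}{\sqrt N}+(W+1)\sqrt\xi+W\sqrt{C_s\mathcal E_\sigma}.$$
Each term is at most $\varepsilon/4$ when $C$ is large enough. $\square$

*Proof of Corollary 4.3.* This is the standard argument of [1, 19]. Let $\theta_t=tx+B_t$, with $B$ a Brownian motion, and let $m_t=\mathbb E[x\mid\theta_t]$. Then $m_t$ is a martingale, and $\theta_t-\int_0^tm_{t'}\,dt'$ is a Brownian motion in the filtration of $\theta$. Let $\underline t$ be the last grid time before $t$. Condition on the internal randomness of the estimator, apply the Girsanov bound on relative entropy, and average. By orthogonality of martingale increments, the KL divergence from the true law of $\theta_T$ to the sampler's law is at most
$$\frac12\int_0^T\Big(\mathbb E\|m_t-m_{\underline t}\|^2+\mathbb E\|m_{\underline t}-\hat m_{\underline t}\|^2\Big)dt .$$
The first terms telescope and contribute at most $\frac d2\,\mathbb E\|m_T-m_0\|^2$. The second terms contribute at most $\frac d2\|m_0\|^2+\frac T2(\varepsilon\sigma_0)^2$. The sum is at most $(dM^2+\varepsilon^2)/2\le\varepsilon^2$. Pinsker's inequality completes the proof. $\square$

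**Lemma A.3.** *Let $P$ be $r$-zero-free, and let $\chi$ be a function of one pixel with $|\chi|\le1$. If every $\pi_j$ is at distance less than $r/2$ from a probability measure, then*
$$f(\pi)=Z(\pi_1,\dots,\chi\pi_i,\dots,\pi_n)/Z(\pi)\qquad\text{satisfies}\qquad|f(\pi)|\le3/r.$$

*Proof.* For complex $t$ with $|t|\le r/3$, replacing $\pi_i$ by $(1+t\chi)\pi_i$ moves it by at most $r/2$ and multiplies $Z$ by $1+tf$. So $1+tf\ne0$ for all such $t$. $\square$

*Proof of Proposition 4.5.* (1) Let $\rho_j^y$ be the posterior of a pixel with prior $\rho_j$, given $y_j$. At $\sigma=0$ this is a point mass. Put $\pi_j=(1-z_j)\rho_j+z_j\rho_j^y$. For $z\in\Omega_{r/4}^n$, Lemma A.3 applies to each of the $nq$ coordinate functions. The resulting ratios are holomorphic in $z$. By Bayes' rule, they are the coordinates of $m(S,y)$ when $z=\mathbf 1_S$.

(2) After rescaling to mass one, each $\pi_j$ has norm at most $3$. Expand $\prod_B(1+(e^{H_B}-1))$, and group the chosen sets into connected collections $\Gamma$ with unions $V(\Gamma)$. Up to a nonzero factor, $Z$ is the sum of $\prod_\Gamma w_\Gamma$ over families of collections with disjoint unions, where
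$$|w_\Gamma|\,e^{|V(\Gamma)|}\le\prod_{B\in\Gamma}a_B,\qquad a_B=(3e)^{|B|}(e^{\|H_B\|_\infty}-1).$$
By the Kotecký–Preiss criterion [21], such a sum is nonzero if $\sum_{\Gamma:\,j\in V(\Gamma)}|w_\Gamma|e^{|V(\Gamma)|}\le1$ for all $j$.

Let $T_k$ be the maximum over $j$ of $\sum\prod_{B\in\Gamma}a_B$, where $\Gamma$ ranges over connected collections of at most $k$ sets with $j\in V(\Gamma)$. Split $\Gamma$ into the sets containing $j$ and the components attached to their vertices. This gives
$$1+T_{k+1}\le\max_j\exp\sum_{B\ni j}a_B(1+T_k)^{|B|}.$$
Since $T_0=0$ and $6e<17$, induction gives $T_k\le1$ for all $k$.

(3) Let $D_z$ be the diagonal matrix that multiplies pixel $j$ by $z_j$, and set
$$G_y(z)=\Sigma^{1/2}\big(\sigma^2I+\Sigma^{1/2}D_z\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}D_z\,y.$$
At $z=\mathbf 1_S$ this is the Gaussian posterior mean. On $\Omega_r^n$, the matrix being inverted has Hermitian part at least $\sigma^2I/2$, and $\|D_z\|_{\rm op}\le2$. $\square$

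### A.3 Sampling quantized images

For two joint laws $P,Q$ of a pair $(X,Y)$, and any version of $Q(\cdot\mid Y)$,
$$\mathbb E_{Y\sim P}\|P(\cdot\mid Y)-Q(\cdot\mid Y)\|_1\le4\,\mathrm{TV}(P,Q).\tag{A.2}$$
Indeed, the left side is the $\ell_1$-distance from $P$ to $P_YQ_{X\mid Y}$, and both are within $\|P-Q\|_1$ of $Q$.

Write $P_i(S)$ for the law of $x_i$ given $x_S$, and $\hat P_i$ for a sampler's estimate before projection. Couple the sampler, one pixel at a time, with an exact sample $x\sim P$. Projection onto the simplex does not increase Euclidean error, so
$$\mathrm{TV}(P,\text{output})\le\sqrt q\,\sum_i\mathbb E_{x\sim P}\|\hat P_i-P_i(E_i)\|.\tag{A.3}$$

*Proof of Theorem 4.6.* Take $s=\frac12e^{-24/r}$ and $\ell=b/2$. Under the training law, the event $i\notin S$ leaves $a$ with sub-probability density $(1-a)/b\ge1$ on $[0,b]$. Given $a$ and this event, $S$ is a $\mathrm{Ber}(a)$ subset of the other pixels. Hence the event $t_i\le b$ contributes at most $\sqrt{\mathcal E_0}$ to the $i$th expectation in (A.3).

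Now let $t_i>b$. Given $t_i$ and $u$, the queried set is a $\mathrm{Ber}(a)$ subset of the other pixels, with
$$a=b/2+u\,(t_i-b/2)\le b.$$
Given $t_i$, this $a$ has density at most $4C_s/b^2$. Replacing $h_i(S,x_S)$ by $P_i(S)$ therefore costs at most $(2W/b)\sqrt{C_s\mathcal E_0}$.

Define $Q_i(S)$ from the density of $Q$ by placing point masses on $S$. The sets $S$ and $E_i$ contain $S_0$ and are independent of $x$. By (A.2), applied conditionally on the sets and on $x_{S_0}$, replacing $P_i$ by $Q_i$ in the queries and in the target costs at most $4(W+1)\xi$.

It remains to extrapolate $Q_i$. Fix $x$ and the times. With $\rho_j$ the reference measures of $Q$, put
$$\pi_j=\begin{cases}\delta_{x_j},&j\in S_0,\\ (1-z_j)\rho_j+z_j\delta_{x_j},&j\in E_i\setminus S_0,\\ \rho_j,&\text{otherwise.}\end{cases}$$
Lemma A.3, applied to the indicators of the $q$ symbols, extends $Q_i(S)$ holomorphically to $z_j\in\Omega_{r/4}$, with bound $3\sqrt q/r$. By (A.1) and Lemma A.2, the mean of $w\,Q_i(S)$ is within $3\gamma\sqrt q/r$ of $Q_i(E_i)$. The Monte Carlo error is at most $W/\sqrt N$. So (A.3) is at most
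$$n\sqrt q\,\Big(\sqrt{\mathcal E_0}+\frac{2W}b\sqrt{C_s\mathcal E_0}+4(W+1)\xi+\frac{3\gamma\sqrt q}r+\frac W{\sqrt N}\Big).$$
Choose $\gamma=\varepsilon r/(6nq)$, and then take $C$ large. $\square$

*Proof of Theorem 4.7.* Fix $x$, the times and $i$. For a symbol $v$, let $\pi(u,v)=uv+(1-u)\mathbf 1/q$. Let $f$ be the vector of the ratios in Lemma A.3 for the $q$ symbols, with uniform measures outside $E_i$. By Bayes' rule, the mean output of the exact network at $a=u$ is
$$g(u)=\sum_{v}\ \prod_{j\in E_i}\Big(u\,\mathbf 1\{v_j=x_j\}+\frac{1-u}q\Big)\ f\big((\pi(u,v_j))_{j\in E_i}\big),$$
and $g(1)=P_i(E_i)$.

Let $s=\frac12e^{-24/r}$, and let $K$ be the $r/4$-neighborhood of the simplex in $\mathbb C^q$. For $u\in\Omega_s$, each $\pi(u,v)$ lies in $K$, so $g$ is holomorphic there. The weights of each $v_j$ sum to one and are within $2s$ of a probability vector. Lemma A.1, with radius $r/4$, gives $\|g\|\le3\sqrt q/r$ on $\Omega_s$.

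Let $\mathcal E$ be the excess loss. For uniform $i$, the law of a query is at most $C_s$ times the training law. By Lemma A.2 with $\ell=b'$, (A.3) is at most
$$n\sqrt q\,\big(W\sqrt{C_s\mathcal E}+3\gamma\sqrt q/r+W/\sqrt N\big).$$
Choose $\gamma$ and $C$ as before. $\square$

### A.4 Below the threshold

*Proof of Theorem 4.8(1).* We use Weitz's recursion [22] with complex weights, in the manner of [23]. For $H\in\mathbb C$, $\pi\in\mathbb C^2$ and $J\in[-\beta,\beta]$, define
$$D(H,\pi)=\pi_+e^H+\pi_-e^{-H},\qquad\Phi(H,\pi,J)=\tfrac12\log\frac{D(H+J,\pi)}{D(H-J,\pi)}.$$
For real $H$ and a probability vector $\pi$, we have $D>0$, $\Phi\in[-\beta,\beta]$ and $|\partial_H\Phi|\le\tanh\beta$.

Fix $\lambda$ with $\tanh\beta<\lambda<1/(\Delta-1)$. By compactness, there are $\nu\in(0,1)$ and $L$ with the following property. Whenever $|\operatorname{Re}H|\le\Delta(\beta+1)$, $|\operatorname{Im}H|\le\Delta\nu$, and $\pi$ is within $\nu$ of the simplex, we have $D\neq0$, and $\Phi$ is holomorphic, $\lambda$-Lipschitz in $H$ and $L$-Lipschitz in $\pi$. Choose $r_0\in(0,\nu]$ with
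$$\lambda(\Delta-1)\nu+Lr_0\le\nu.$$

Consider $Z=\sum_x\exp(\sum J_{ij}x_ix_j)\prod_j\pi_j(x_j)$ on any graph of maximum degree $\Delta$, with all $\pi_j$ within $r_0$ of the simplex. Call a vertex *pinned* if its weight is a point mass. We prove two statements by induction on the number of unpinned vertices.

- $Z\ne0$.
- For each unpinned vertex $v$ of degree $d$, the values $Z^\pm$ obtained by pinning $v$ satisfy $Z^+/Z^-=e^{2H}$, where $|\operatorname{Re}H|\le d(\beta+1)$ and $|\operatorname{Im}H|\le d\nu$.

If all vertices are pinned, then $Z>0$. Otherwise, split $v$ into $d$ pinned leaves, one for each neighbor, and flip the leaves from $-$ to $+$ one at a time. The intermediate graphs have fewer unpinned vertices, so their partition functions are nonzero.

Consider the leaf attached to a neighbor $j$ by a coupling $J$. If $j$ is pinned, the flip multiplies the partition function by $e^{\pm2J}$. Otherwise it multiplies it by $e^{2\Phi(H',\pi_j,J)}$, where $H'$ is given by the induction hypothesis for $j$ in the graph with this leaf deleted. There $j$ has degree at most $\Delta-1$. Comparing with $\operatorname{Re}H'$ and a nearby probability vector shows that $\Phi(H',\pi_j,J)$ is within $\lambda(\Delta-1)\nu+Lr_0\le\nu$ of $[-\beta,\beta]$. Summing over the leaves proves the bounds on $H$. Finally, $Z=Z^-e^HD(H,\pi_v)\ne0$, which completes the induction.

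Now let $\rho_j'$ be the law of spin $j$ under its field alone. Its entries are at least $c_0=e^{-2\beta}/2$. Up to a positive factor, the partition function of $P$ with uniform reference measures is the $Z$ above, with weights $\rho'_j$ at hidden spins and $\rho_j'\pi_j/\langle\rho_j',\pi_j^\circ\rangle$ at pixels. Here $\pi_j^\circ$ is a probability vector near $\pi_j$. These weights are within $\|\pi_j-\pi_j^\circ\|_1/c_0$ of the simplex, so $r=c_0r_0$ works. $\square$

### A.5 Above the threshold

We use the following gadget.

**Fact** ([16, Lemma 9], at zero field). *If $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, there is $\omega\in(0,1)$ with the following property. For all $t$ and $\epsilon$, there is a graph of maximum degree $\Delta$ on $\mathrm{poly}(t/\epsilon)$ vertices, with $t$ terminals of degree at most $\Delta-1$. With couplings $-\beta$ and no fields, the law of the terminals is pointwise within a factor $1\pm\epsilon$ of the following law: draw a uniform phase $\phi\in\{\pm1\}$, and then draw independent spins of mean $\omega\phi$.*

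We use only the terminals on one side of the bipartite gadget of [16]. The two means are opposite by spin-flip symmetry.

*Proof of Theorem 4.8(2).* Let $\mathsf U$ be uniform on $\{\pm1\}^n$. We give the sampler the exact ambient denoiser of $\mathsf U$, and we let $Q$ be its output law. We will construct $P$ that is far from $Q$ and for which this network is accurate.

**Step 1: a noisy code that masking hides.** Put
$$I=\tfrac{1+\omega}2\log(1+\omega)+\tfrac{1-\omega}2\log(1-\omega),\qquad\nu=\frac{(1-\alpha)I}4,\qquad k=\Big\lfloor\frac{(I-2\nu)n}{\log2}\Big\rfloor.$$
Note that $I-2\nu=\alpha I+2\nu$. Draw $G\in\mathbb F_2^{n\times k}$ and $g\in\mathbb F_2^n$ uniformly. The codewords $z^v=Gv+g$, for $v\in\mathbb F_2^k$, are uniform and pairwise independent. We read them as sign vectors. Let $P^*$ be the law of independent pixels with means $\omega z^v_j$, for a uniform $v$. With
$$\iota(z,S,x)=\sum_{j\in S}\log(1+\omega z_jx_j),$$
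the marginal $P^*_S$ has density $2^{-k}\sum_ve^{\iota(z^v,S,x)}$ with respect to $\mathsf U_S$. Each exponential has mean one over the code.

Split each exponential according to whether $\iota\le(\alpha I+\nu)n$. By pairwise independence, the average of the truncated terms has variance at most $2^{-k}e^{(\alpha I+\nu)n}\le2e^{-\nu n}$. For $S\sim\mathrm{Ber}(\alpha)$ and $x\sim\mathsf U$, the mean of the remainder is the probability that a sum of $n$ bounded i.i.d. variables of mean $\alpha I$ exceeds $(\alpha I+\nu)n$. By Hoeffding's inequality,
$$\mathbb E_{G,g}\,\mathbb E_{S\sim\mathrm{Ber}(\alpha)}\mathrm{TV}(P^*_S,\mathsf U_S)\le e^{-\Omega(n)}.$$

**Step 2: the sampler misses the code.** Let $\iota^*(x)=\max_v\iota(z^v,[n],x)$, and define
$$\mathcal A=\{\iota^*\ge(I-\nu)n\},\qquad\mathcal A'=\{\iota^*\ge(I-3\nu/2)n\}.$$
Hoeffding's inequality gives $P^*(\mathcal A)\ge1-e^{-\Omega(n)}$ for every code. For fixed $x$, Markov's inequality and a union bound give
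$$\Pr_{G,g}(x\in\mathcal A')\le2^ke^{-(I-3\nu/2)n}\le e^{-\nu n/2}.$$
The law $Q$ does not depend on the code, so $\mathbb E\,Q(\mathcal A')\le e^{-\nu n/2}$. Changing one pixel changes $\iota^*$ by at most $\log\frac{1+\omega}{1-\omega}$. Thus $\mathcal A$ is at Hamming distance $\Omega(n)$ from the complement of $\mathcal A'$.

For small enough $c$, Markov's inequality lets us fix a code with
$$\mathbb E_{S\sim\mathrm{Ber}(\alpha)}\mathrm{TV}(P^*_S,\mathsf U_S)\le3\gamma,\qquad Q(\mathcal A')\le3\gamma,\qquad P^*(\mathcal A)\ge1-\gamma.$$

**Step 3: realizing the code by an Ising model.** Take bits $v_l$ and $z_j$, and integers $d_j$ written with $\lceil\log_2(n+1)\rceil$ bits each. Let $N_0$ be the total number of bits. Give them the energy
$$\big(N_0\log2+\log(2/\gamma)\big)\sum_j\Big(\sum_lG_{jl}v_l+g_j-z_j-2d_j\Big)^2,$$
computed over the integers. There is exactly one zero-energy state for each $v$, and in it $z=z^v$. All other states have total probability at most $\gamma/2$. The energy is quadratic, so it defines an Ising model, with couplings and fields of size $\mathrm{poly}(n/\gamma)$.

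Replace each spin of this model by a copy of the gadget, and suppose for now that the terminal laws are exact. An edge of strength $J\in[-\beta,\beta]$ between unused terminals of two gadgets multiplies the weight of their phases by a constant times
$$1+\omega^2\tanh(J)\,\phi\phi'\ \propto\ \exp\big(\operatorname{artanh}(\omega^2\tanh J)\,\phi\phi'\big).$$
Similarly, a field $J$ on an unused terminal acts on the phase as the field $\operatorname{artanh}(\omega\tanh J)$. These contributions add and vary continuously with $J$. So $\mathrm{poly}(n/\gamma)$ terminals per gadget reproduce every coupling and field exactly, and all degrees stay at most $\Delta$.

Let pixel $j$ be one further unused terminal in the gadget of $z_j$. The law of the pixels is then within $\gamma/2$ of $P^*$. The true gadgets change all weights by a factor $(1\pm\epsilon)^{N_0}$. Taking $\epsilon$ to be a small multiple of $\gamma/N_0$ gives $P\in\mathcal I_n(\Delta,\beta)$, of size $\mathrm{poly}(n/\gamma)$, with $\mathrm{TV}(P,P^*)\le\gamma$.

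Now $P(\mathcal A)\ge1-2\gamma$ and $Q(\mathcal A')\le3\gamma$, which proves the claim about couplings.

**Step 4: the network is accurate for $P$.** For probability vectors, squared Euclidean distance is at most $\ell_1$-distance. Apply (A.2) to $(x_i,y_S)$, and use data processing and $a\le\alpha$. At every noise level,
$$\mathcal E_\sigma\le4\sum_i\mathbb E_{S\sim\mathrm{Ber}(\alpha)}\mathrm{TV}(P_{S\cup\{i\}},\mathsf U_{S\cup\{i\}})\le\frac{4n}\alpha\,\mathbb E_{S\sim\mathrm{Ber}(\alpha)}\mathrm{TV}(P_S,\mathsf U_S)\le\frac{16n\gamma}\alpha.\qquad\square$$

*Proof of Proposition 4.9.* Take the densities $F_\pm=1\pm3^{-k}x_1\cdots x_k$ with respect to $\mathsf U$. The two laws are at total variation distance $3^{-k}$. If $\pi_j$ is at distance less than $\frac12$ from a probability vector, then $|\int x_j\,d\pi_j|<3\,|\int d\pi_j|$, so $Z(\pi)\ne0$.

Use the exact ambient denoiser of $\mathsf U$. Its output at pixel $i$ is correct for both laws unless $i\le k$ and $S\supseteq[k]\setminus\{i\}$. Therefore $\mathcal E_\sigma\le2k(\alpha/2)^{k-1}\le2\alpha^{k-1}$. $\square$
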